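\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Detecting a Path of Correlations Without the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian autoregressive path with $k=o(n)$ nodes and correlation $\psi>0$ is hidden in white noise on $n$ nodes. We find the order of $1-\psi$ at which it becomes detectable in every network. This order is $k/n$ for $k>\sqrt n$, it is $k^3/(n\log(en/k^2))^2$ for $\log n<k\le\sqrt n$, and it is $kn^{-2k/(k-1)}$ for $2\le k\le\log n$. The lower bound is proved for the complete graph, and it is matched by tests that ignore the edges. For the complete graph and $k\gg(\log n)^2$, we also obtain the exact limit of the minimax risk at the boundary. It is given by a Gaussian variance problem when $k\gg\sqrt n$, and by the self-intersection local time of Brownian motion when $k\ll\sqrt n$.
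\end{abstract}

\section{Introduction}\label{sec:intro}

An anomaly in a network may leave the law of each measurement unchanged and show only in the dependence between measurements. \citet{ALV} modeled such an anomaly as an autoregressive process with coefficient $\psi$, placed along an unknown path and surrounded by white noise. They proved a lower bound and an upper bound for a general class of paths, and deduced that in lattices of dimension at least three the critical correlation is bounded away from $0$ and $1$. For the detection-of-means version of the problem, see \citet{maze} and \citet{CZ}.

We ask how far these general bounds can be improved if one knows only the number $n$ of nodes and the length $k$ of the path. The answer is determined by the complete graph, which contains every class of paths. The complete graph also describes the situation in which the network is not observed. There the two bounds of \citet{ALV} are far apart. The lower bound is confined to $|\psi|<1/9$, while the upper bound requires $1-\psi=O(n^{-16})$. We close this gap for $\psi>0$ and all $2\le k=o(n)$. When moreover $k\gg(\log n)^2$, we compute the limit of the minimax risk at the boundary.

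Several other lines of work are related. \citet{ABL} consider an arbitrary set of $k$ equicorrelated variables, and the tests of Section~\ref{sec:upper} are versions of their squared-sum and goodness-of-fit tests. An equicorrelated set is driven by one latent variable, whereas here a whole trajectory is latent. In the hidden Hamiltonian cycle problem of \citet{BDTWX} the graph is complete, but the observations sit on the edges. In the broken sample problem \citep{BH,JWX}, dependence must be detected from unordered values, and sums of eigenfunctions play the role that they play in Section~\ref{sec:long}. The hidden structure there consists of independent pairs. Finally, \citet{HNW} compare a shuffled list of independent variables with an i.i.d.\ sample, and the first step of our lower bounds for the limiting risk adapts their method. We know of no earlier result that locates the boundary for a path of correlations in the complete graph.

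Section~\ref{sec:general} states the problem and gives the lower and upper bounds. Section~\ref{sec:exact} gives the limiting risk for long and for short paths. Section~\ref{sec:proofs} contains the proofs.

\section{Setting and general results}\label{sec:general}

\subsection{Formulation of the problem}

We observe $X=(X_1,\dots,X_n)$, indexed by the nodes of a graph. Under the null distribution $\P_0$ the coordinates are independent standard normal. Let $\cC$ be a class of self-avoiding paths with $k$ nodes. For $S=(s_1,\dots,s_k)\in\cC$, let $\P_{S,\psi}$ be the centered Gaussian law with unit variances under which $X_{s_i}$ and $X_{s_j}$ have covariance $\psi^{|i-j|}$, and all other pairs are uncorrelated. The risk of a test $f:\mathbb R^n\to\{0,1\}$ and the minimax risk are
\[
R_{\cC,\psi}(f)=\P_0\{f=1\}+\max_{S\in\cC}\P_{S,\psi}\{f=0\},\qquad R^*_{\cC,\psi}=\inf_fR_{\cC,\psi}(f).
\]
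We write $R^*$ for the minimax risk when $\cC$ consists of all paths with $k$ nodes in the complete graph. Thus $R^*=\max_\cC R^*_{\cC,\psi}$, the maximum being over all graphs on $n$ nodes and all classes.

Limits are taken as $n\to\infty$, with $k$ and $\psi$ depending on $n$. Throughout the paper we assume that
\begin{equation}\label{standing}
2\le k=o(n),\qquad 0<\psi<1 .
\end{equation}
Put $\Lambda=1+\max\{0,\log(n/k^2)\}$ and
\[
\delta^*=\begin{cases}
k\,n^{-2k/(k-1)} & \text{if } k\le\log n,\\
k^3/(n\Lambda)^2 & \text{if } \log n<k\le\sqrt n,\\
k/n & \text{if } k>\sqrt n .
\end{cases}
\]
We denote by $\gamma$ the standard normal law, by $\varphi$ its density, and by $h_0,h_1,\dots$ the Hermite polynomials, normalized to be orthonormal in $L^2(\gamma)$. Let
\[
Z_j=n^{-1/2}\sum_{i=1}^nh_j(X_i),\qquad j\ge1 .
\]

\subsection{A lower bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
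Assume \eqref{standing}. If $(1-\psi)/\delta^*\to\infty$, then $R^*\to1$.
\end{thm}

\begin{rem}
The lower bound of \citet{ALV} comes from the second moment of the likelihood ratio. For every prior, that moment is infinite once the covariance matrix of the path has an eigenvalue of at least $2$. This happens for each $\psi>1/3$ when $k$ is large. Theorem~\ref{thm:lower} reaches correlations that tend to $1$. We obtain it by conditioning on a latent trajectory before computing moments.
\end{rem}

\subsection{A general upper bound}\label{sec:upper}

The following tests use neither the graph nor $\psi$. Fix $\eps>0$ and put
\[
w^*=\begin{cases}k\,n^{-k/(k-1)}&\text{if }k\le\log n,\\ k^2/(n\Lambda)&\text{if }k>\log n,\end{cases}
\qquad \omega=\eps w^* .
\]
For $i\in\mathbb Z$, let $N_i$ be the number of observations in $I_i=[i\omega,(i+2)\omega]$. The test $f_\eps$ is defined as follows.
\begin{itemize}
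\item[(i)] If $k\le\log n$, it rejects when $N_i\ge k$ for some $i$.
\item[(ii)] If $\log n<k=O(\sqrt n)$, it rejects when $N_i\ge n\gamma(I_i)+k/2$ for some $i$ with $|i\omega|\le2/\eps$.
\item[(iii)] If $k/\sqrt n\to\infty$, it rejects when $|Z_1|>1/\eps$.
\end{itemize}

\begin{prp}\label{prp:upper}
Assume \eqref{standing} and $(1-\psi)/\delta^*\to0$. In each of the three cases, and for any graphs and classes $\cC$, we have $\lim_{\eps\to0}\limsup_nR_{\cC,\psi}(f_\eps)=0$. Consequently $R^*\to0$.
\end{prp}

Together with Theorem~\ref{thm:lower}, this shows that $\delta^*$ is the best possible rate in an upper bound that involves only $n$ and $k$. On the polynomial scale the two results read as follows.

\begin{cor}
Let $k=n^{\beta+o(1)}$ and $1-\psi=n^{-s+o(1)}$, where $0<\beta<1$ and $s>0$. Then $R^*\to1$ if $s<\max(2-3\beta,1-\beta)$, and $R^*\to0$ if $s>\max(2-3\beta,1-\beta)$.
\end{cor}

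\section{The risk at the boundary}\label{sec:exact}

An autoregressive path forgets its starting value after about $1/(1-\psi)$ steps. At the boundary, this happens many times along the path if $k\gg\sqrt n$, and does not happen if $k\ll\sqrt n$. The limiting risk takes different forms in the two cases.

\subsection{Long paths}\label{sec:long}

Let $(Y_s)_{s\ge0}$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|s-t|}$. We write $\TV$ for the total variation distance between laws.

\begin{thm}\label{thm:long}
Assume \eqref{standing}, $k/\sqrt n\to\alpha\in(0,\infty]$, and $1-\psi\sim\theta k/n$ with $\theta\in(0,\infty)$. Then
\[
R^*\to1-\TV(\zeta,\zeta+A),
\]
where $\zeta=(\zeta_j)_{j\ge1}$ is i.i.d.\ standard normal, and $A=(A_j)_{j\ge1}$ is independent of $\zeta$ and given as follows.
\begin{itemize}
\item If $\alpha=\infty$, the $A_j$ are independent and $A_j\sim\mathcal N(0,2/(\theta j))$.
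\item If $\alpha<\infty$, then $A_j=\alpha\int_0^1h_j(Y_{\theta\alpha^2s})\,ds$.
\end{itemize}
\end{thm}

\begin{rem}
For $\alpha=\infty$, the limit problem is to test whether independent centered normal variables have variances $1$ or $1+2/(\theta j)$. Since $\sum j^{-2}<\infty$, Kakutani's theorem shows that its risk lies strictly between $0$ and $1$ for every $\theta$. So the transition does not occur at a single constant. The limit is attained, as $n\to\infty$ and then $J\to\infty$, by the test that rejects when
\[
\sum_{j\le J}\frac{2Z_j^2}{2+\theta j}>\sum_{j\le J}\log\Big(1+\frac2{\theta j}\Big).
\]
\end{rem}

\subsection{Short paths}

Let $B$ be a standard Brownian motion and let $\ell$ be its occupation density on $[0,1]$, so that $\int_0^1f(B_s)\,ds=\int f\ell$. The variable $\int\ell^2$ is the self-intersection local time of $B$.

\begin{thm}\label{thm:short}
Assume that $(\log n)^2\ll k\ll\sqrt n$ and that $1-\psi\sim\theta\delta^*$ with $\theta\in(0,\infty)$. Then
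\[
R^*\to\P\Big\{\int\ell(x)^2\,dx<\sqrt{8\theta}\,\varphi(Y_0)\Big\},
\]
where $Y_0$ is standard normal and independent of $B$.
\end{thm}

\begin{rem}
A short path adds to the histogram of the data a narrow bump with random shape $\ell$ and random location $Y_0$. The limit is the probability that this bump is too flat to be found. We do not determine the limiting risk at the boundary when $k=O((\log n)^2)$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Put
\[
\delta=1-\psi,\qquad\kappa=k/n,\qquad\tau=\kappa/\delta,\qquad T=k\delta,\qquad w=\sqrt{2T}.
\]
We take $n$ large enough that $\kappa\le1/2$. The letters $c,C$ denote positive constants that do not depend on $n$. It suffices to prove each limit along a further subsequence of any given subsequence, and we use this freely to separate cases. For functions, $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2(\gamma)$. For matrices and operators, $\|\cdot\|$ is the operator norm.

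For $0\le s<1$, the density of $\mathcal N(sx,1-s^2)$ with respect to $\gamma$ is the Mehler kernel
\begin{equation}\label{mehler}
K_s(x,y)=\sum_{j\ge0}s^jh_j(x)h_j(y)=\frac1{\sqrt{1-s^2}}\exp\Big(-\frac{s^2(x-y)^2}{2(1-s^2)}+\frac{sxy}{1+s}\Big).
\end{equation}

\medskip\noindent{\em The latent trajectory.}
Let $\eta=\log(1/\psi)$, so that $\eta\ge\delta$, and $\eta\sim\delta$ if $\delta\to0$. We realize the values along the path as $\xi_t=Y_{(t-1/2)\eta}$, $1\le t\le k$. Define
\[
W_t=\frac{Y_{(t-1)\eta}+Y_{t\eta}}{\sqrt{2+2\psi}},\qquad r=\frac{2\psi}{1+\psi},\qquad\rho=\sqrt r .
\]
Each $W_t$ is standard normal, and $\delta/2\le1-r\le\delta$. By the Markov property, given $(Y_{t\eta})_{0\le t\le k}$ the $\xi_t$ are independent with laws $\mathcal N(\rho W_t,1-r)$. The same therefore holds given $W=(W_1,\dots,W_k)$. It follows that
\begin{equation}\label{corr}
\E[W_sW_t]=\psi^{|s-t|}/r\le\psi^{|s-t|-1},\qquad s\ne t .
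\end{equation}

Let $p_t=K_\rho(W_t,\cdot)$ for $t\le k$, let $p_t=1$ for $k<t\le n$, and set
\[
L_W(x)=\frac1{n!}\sum_{\pi}\prod_{i=1}^np_{\pi(i)}(x_i),\qquad L=\E L_W .
\]
The sum is over permutations and the expectation is over $W$. Then $L$ is the likelihood ratio for the uniform prior on paths. The Bayes test $\I\{L>1\}$ is symmetric, so its type II error is the same for all paths. Hence
\begin{equation}\label{risk}
R^*=\E_0\min(1,L)=1-\E_0(L-1)_+ .
\end{equation}
In particular, if $0\le\widehat L\le L$, then
\begin{equation}\label{trunc}
R^*\ge\E_0\widehat L-(\Var_0\widehat L)^{1/2}.
\end{equation}

We use the following functions of $W$:
\[
u_t=p_t-1,\qquad a=\frac1{\sqrt n}\sum_{t\le k}u_t,\qquad q=1+\frac a{\sqrt n},\qquad\bG=\Big(\frac{\ip{u_s}{u_t}}n\Big)_{s,t\le k}.
\]
The function $q$ is the average of $p_1,\dots,p_n$, so $q\ge1-\kappa$. Let $\wt L_W(x)=\prod_iq(x_i)$. A prime marks the same objects built from an independent copy $W'$. Finally, let
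\[
Q(W,W')=\frac1n\Big\langle\sum_{s\le k}p_s,\sum_{t\le k}p_t'\Big\rangle=\frac1n\sum_{s,t\le k}K_r(W_s,W_t'),
\]
and note that $Q(W,W)=\|a\|^2+k^2/n$.

The first lemma replaces the shuffled sample by an i.i.d.\ one. The permanent bound in its proof is that of \citet{HNW}.

\begin{lem}\label{lem:iid}
If $\tr\bG=O_P(1)$ and $\|\bG\|=o_P(1)$, then $\E\,\E_0|L_W-\wt L_W|\to0$.
\end{lem}

\begin{proof}
Since $\E_0|L_W-\wt L_W|\le2$, it suffices to treat deterministic $W$ with $\tr\bG=O(1)$ and $\|\bG\|\to0$. The functions $v_i=p_i/q-1$, $i\le n$, sum to zero and are centered under $q\,d\gamma$. Let $\bB_{ij}=n^{-1}\int v_iv_jq\,d\gamma$. For $b\in\mathbb R^n$ with average $\bar b$, the bound $q\ge1/2$ gives
\[
b^\top\bB b\le\frac2n\Big\|\sum_i(b_i-\bar b)u_i\Big\|^2 .
\]
Hence $\|\bB\|\le2\|\bG\|$ and $\tr\bB\le2\tr\bG$.

Let $F(s)$ be the permanent of $(1+sn\bB_{ij})$ divided by $n!$. Expanding the square shows that $\E_0[L_W^2/\wt L_W]=F(1)$, so $\E_0|L_W-\wt L_W|\le(F(1)-1)^{1/2}$.

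Let $z\in\mathbb C^n$ be a circular complex Gaussian vector with covariance $\bB$, so that $\sum_iz_i=0$. Let $z_0$ be an independent standard complex Gaussian. By Wick's formula,
\[
F(s)=\frac1{n!}\E\prod_{i=1}^n|z_0+\sqrt{sn}\,z_i|^2=\sum_{m=0}^nd_ms^m,\qquad d_m=\frac{n^m(n-m)!}{n!}\,\E|e_m(z)|^2,
\]
where $e_m$ is the elementary symmetric polynomial of degree $m$. The inequality of arithmetic and geometric means and the identity $\E|z_0|^{2m}=m!$ give
\[
F(2)\le\frac1{n!}\E(|z_0|^2+2|z|^2)^n\le\E e^{2|z|^2}=\det(\mathbf I-2\bB)^{-1}=O(1).
\]
Thus $d_m\le C2^{-m}$, and it remains to show that $d_m\to0$ for each fixed $m\ge1$.

By Newton's identities, $e_m(z)$ is a fixed polynomial without constant term in the power sums $\sum_iz_i^l$, $l\le m$. The first power sum vanishes. For $l\ge2$,
\[
\E\Big|\sum_iz_i^l\Big|^2=l!\sum_{i,j}\bB_{ij}^l\le l!\,(\|\bB\|\tr\bB)^{l/2}\to0 .
\]
All $L^p$ norms with $p<\infty$ are equivalent on Gaussian polynomials of bounded degree, uniformly in the dimension \citep[Chapter~5]{Janson}. H\"older's inequality now gives $d_m\to0$.
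\end{proof}

For $f\in L^2(\gamma)$ write $f_j=\ip f{h_j}$ and $|f|_*^2=\sum_{j\ge1}f_j^2/j$. Let $g(x)=\sum_{j\ge1}h_j(x)^2/j$. We will use
\begin{equation}\label{green}
\frac{\psi^j}{1-\psi^j}=\frac1{e^{j\eta}-1}\le\frac1{j\delta}.
\end{equation}

\begin{lem}\label{lem:moments}
The coefficients $a_j$, $j\ge1$, are centered and uncorrelated, and
\[
\E a_j^2\le\frac{3\tau}j,\qquad\E\sum_j\rho^{-j}a_j^2\le\frac{12\tau}\delta,\qquad\E\tr\bG\le2\tau .
\]
Moreover $\E\,a(x)^2\le3\tau g(x)$ and $g(x)\varphi(x)\le C/(1+|x|)$.
\end{lem}

\begin{proof}
We have $a_j=n^{-1/2}\rho^j\sum_th_j(W_t)$, and $\E[h_j(W_s)h_l(W_t)]=\I\{j=l\}(\E[W_sW_t])^j$. So the $a_j$ are uncorrelated, and \eqref{corr} gives
\[
\E a_j^2\le\kappa\Big(r^j+\frac{2\psi^j}{1-\psi^j}\Big).
\]
This is at most $3\tau/j$, by \eqref{green} and $r^j\le e^{-j\delta/2}\le1/(j\delta)$. The bound on $\E\,a(x)^2$ follows. Since $\psi\le r$, it is also at most $3\tau r^j$, and $\sum_j\rho^j\le4/\delta$. Next, $\E\tr\bG=\kappa\sum_{j\ge1}r^j\le2\tau$.

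Finally, $g(x)=\int_0^1s^{-1}(K_s(x,x)-1)\,ds$, and the integrand increases with $s$. By \eqref{mehler},
\[
g(x)\varphi(x)\le4\int_{1/2}^1K_s(x,x)\varphi(x)\,ds\le4\int_{1/2}^1\frac{e^{-(1-s)x^2/4}}{\sqrt{1-s}}\,ds\le\frac C{1+|x|}.\qedhere
\]
\end{proof}

For small $\delta$, formula \eqref{mehler} also gives
\begin{equation}\label{kernel}
K_r(x,y)\le\sqrt{2/\delta}\;e^{|xy|/2}\,e^{-(x-y)^2/(8\delta)} .
\end{equation}
When $T$ is bounded, we build $Y$ for every $n$ from one standard normal $Y_0$ and one independent Brownian motion $B$, through
\begin{equation}\label{coupling}
Y_s=e^{-s}\big(Y_0+wB_{(e^{2s}-1)/w^2}\big).
\end{equation}

\begin{lem}\label{lem:bounded}
Suppose that $\delta\to0$ and $T=O(1)$.
\begin{itemize}
\item[(a)] Both $\max_t|\xi_t-Y_0|$ and $\max_t|W_t-Y_0|$ are $O_P(w)$. Also $\tr\bG=O_P(\kappa/\sqrt\delta)$ and $Q(W,W)=O_P(k^2/(nw))$.
\item[(b)] If $T\to0$ and $k\to\infty$, then, in probability,
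\[
\max_t\Big|\frac{\xi_t-Y_0}w-B_{t/k}\Big|\to0,\qquad\frac{nw}{k^2}\,Q(W,W)\to\frac{\int\ell^2}{\varphi(Y_0)} .
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) The first claim follows from \eqref{coupling}, because $k\eta\le w^2$ and $W_t$ equals $1+O(\delta)$ times the average of two values of $Y$. In particular $\max_t|W_t|=O_P(1)$, so \eqref{kernel} gives the bound on $\tr\bG$. By \eqref{corr} and $T=O(1)$,
\begin{equation}\label{incr}
\delta+\Var(W_s-W_t)\ge c\,\delta\,(1+|s-t|).
\end{equation}
Hence $\E e^{-(W_s-W_t)^2/(8\delta)}\le C(1+|s-t|)^{-1/2}$. Summing \eqref{kernel} over $s,t$ gives $Q(W,W)=O_P(k^{3/2}/(n\sqrt\delta))$, as claimed.

(b) Now $(e^{2uk\eta}-1)/w^2\to u$ uniformly in $u\in[0,1]$. So \eqref{coupling} gives the first limit, and the same limit with $W_t$ in place of $\xi_t$.

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density with $\sigma^2=(1-r^2)/r^2\asymp\delta$. Since $W_sW_t\to Y_0^2$ uniformly, \eqref{mehler} shows that $K_r(W_s,W_t)=(1+o_P(1))\varphi_\sigma(W_s-W_t)/\varphi(Y_0)$, uniformly in $s,t$. By Fourier inversion,
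\[
\frac w{k^2}\sum_{s,t}\varphi_\sigma(W_s-W_t)=\frac1{2\pi}\int\Big|\frac1k\sum_te^{\mathrm i\lambda(W_t-Y_0)/w}\Big|^2e^{-\sigma^2\lambda^2/(2w^2)}\,d\lambda .
\]
The integrand is at most $1$ and converges to $|\int e^{\mathrm i\lambda x}\ell(x)\,dx|^2$. By \eqref{incr}, its expectation is at most $2k^{-1}\sum_{m\ge1}e^{-c\lambda^2m/k}\le C/\lambda^2$. Thus the range $|\lambda|>M$ contributes at most $C/M$ in expectation, uniformly in $n$. By Plancherel's theorem, the right-hand side converges to $\int\ell^2$ in probability.
\end{proof}

\subsection{Reduction to the Hermite statistics}

The next result says that, when $\tau$ is bounded, the first few $Z_j$ carry nearly all the information.

\begin{prp}\label{prp:hermite}
Suppose that $\delta\to0$ and $\tau=O(1)$. Suppose also that the variables $A_j^{(n)}=n^{-1/2}\sum_th_j(\xi_t)$, $j\ge1$, converge in finite-dimensional distributions to a sequence $A$. Then $R^*\to1-\TV(\zeta,\zeta+A)$, where $\zeta$ is i.i.d.\ standard normal and independent of $A$.
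\end{prp}

We need two lemmas. The first verifies the remaining hypothesis of Lemma~\ref{lem:iid}.

\begin{lem}\label{lem:norm}
If $\delta\to0$ and $\tau=O(1)$, then $\|\bG\|=o_P(1)$.
\end{lem}

\begin{proof}
The operator $U=n^{-1}\sum_tu_t\otimes u_t$ has the same norm as $\bG$. Write $U=U_1+U_2$, where $U_1$ collects the terms with $\|u_t\|^2\le\delta^2n$.

The operator $\E U$ has eigenvalues $\kappa r^j$, so $\|\E U_1\|\le\kappa$. For a function $F$ with values in a Hilbert space, the Hermite expansion shows that the covariance of $F(W_s)$ and $F(W_t)$ is at most $\E[W_sW_t]\,\E\|F(W_1)\|^2$. We apply this in the Hilbert--Schmidt norm. Since $\sum_{s,t}\E[W_sW_t]\le3k/\delta$ and $\E\|u_1\|^2\le2/\delta$,
\[
\E\|U_1-\E U_1\|_{\rm HS}^2\le\frac1{n^2}\cdot\frac{3k}\delta\cdot\delta^2n\cdot\frac2\delta=6\kappa\to0 .
\]

With probability tending to one, $W_t^2\le2\log n$ for all $t$. By \eqref{kernel}, $\|u_t\|^2\le\sqrt{2/\delta}\,e^{W_t^2/2}$. So on that event every index $t$ that contributes to $U_2$ satisfies
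\[
2\log n-\log(2/\delta^5)\le W_t^2\le2\log n .
\]
These values of $W_t$ form a set of Lebesgue measure at most $2\sqrt{\log(2/\delta^5)}$. Therefore the expectation of $\tr U_2$ on that event is at most
\[
C\kappa\delta^{-1/2}\sqrt{\log(1/\delta)}=C\tau\sqrt{\delta\log(1/\delta)}\to0.\qedhere
\]
\end{proof}

The second lemma is the main estimate. It does not follow from a bound on $\|a\|$: in the first case of Theorem~\ref{thm:long}, $\sum_jA_j^2$ is infinite.

\begin{lem}\label{lem:exp}
Suppose that $\delta\to0$, that $\tau=O(1)$, and that $T$ is bounded or tends to infinity. For each $\eps>0$ there are events $\cE$, determined by $W$, such that for large $n$ we have $\P(\cE)\ge1-\eps$, $\|a\|^2\le C/\delta$ on $\cE$, and
\[
\E\big[\I_\cE\I_{\cE'}\,e^{2|\ip a{a'}|}\big]\le C .
\]
\end{lem}

\begin{proof}
If $T$ is bounded, Lemma~\ref{lem:bounded} gives $\|a\|^2=O_P(\tau\sqrt T)=O_P(1)$. We then take $\cE=\{\|a\|^2\le M\}$ with $M$ large. From now on, $T\to\infty$.

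\medskip\noindent{\em The event.}
Let $x_0=\frac12\sqrt{\log T}$ and $I=[-x_0,x_0]$. Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto the centered functions supported in $I$. It restricts a function to $I$ and subtracts its average over $I$. Let $\cE$ be the event that
\[
\sum_j\rho^{-j}a_j^2\le\frac M\delta,\qquad\|\Pi a\|^2\le MT^{1/8},\qquad|\Pi a|_*^2\le M,\qquad\|a-\Pi a\|^2\le M .
\]
We check that, for $M$ and $n$ large, each condition fails with probability at most $\eps/4$. For the first two this follows from Lemma~\ref{lem:moments} and Markov's inequality, since $\E\|\Pi a\|^2\le\E\int_Ia^2\,d\gamma\le Cx_0$. For the third, put $\Pi_{jl}=\ip{\Pi h_j}{h_l}$. Then
\[
\E|\Pi a|_*^2\le3\tau\sum_{j,l\ge1}\frac{\Pi_{jl}^2}{jl}\le\frac{3\tau}2\sum_{j,l\ge1}\Pi_{jl}^2\Big(\frac1{j^2}+\frac1{l^2}\Big)\le3\tau\sum_{j\ge1}\frac1{j^2}.
\]

For the fourth, $\int a\,d\gamma=0$ and the Cauchy--Schwarz inequality give $\|a-\Pi a\|^2\le\gamma(I)^{-1}\int_{I^c}a^2\,d\gamma$. By Lemma~\ref{lem:moments}, the integral over $x_0<|x|\le12x_0$ has expectation at most $C\tau\log12$. It remains to treat $|x|>12x_0$. Borell's inequality on unit time intervals and a union bound show that $\sup_{s\le2T}|Y_s|\le2\sqrt{\log T}$ with probability tending to one. In that case $\max_t|W_t|\le6x_0$, so for $|x|>12x_0$ and $n$ large,
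\[
p_t(x)\le(1-r)^{-1/2}\exp\Big(\frac{x^2}2-\frac{x^2}{8(1-r)}\Big)\le1 .
\]
Hence $a(x)^2\le k^2/n=\tau T$ there, and this region contributes at most $2\tau T^{-17}$.

\medskip\noindent{\em The exponential moment.}
On $\cE\cap\cE'$ we have $|\ip a{a'}-\ip a{\Pi a'}|=|\ip{a-\Pi a}{a'-\Pi a'}|\le M$. It is therefore enough to bound $\E e^{\pm2\ip a{\Pi a'}}$, with the expectation over $W$ only, uniformly over $W'$ in $\cE'$.

Fix such a $W'$, and put $f=\pm2n^{-1/2}\Pi a'$ and $v=e^f-1$. For $x\in I$,
\[
a'(x)^2\le K_\rho(x,x)\sum_j\rho^{-j}(a_j')^2\le C\delta^{-3/2}T^{1/8}.
\]
Using $1/n=\tau\delta^2/T$ and the definition of $\cE'$, we obtain
\begin{equation}\label{fbounds}
\|f\|_\infty^2\le CT^{-7/8},\qquad\|f\|^2\le C\delta^2T^{-7/8},\qquad k\|f\|^2\le C,\qquad\frac k\delta|f|_*^2\le C .
\end{equation}
For large $n$, then, $0\le v-f\le f^2$ and $|v|\le2|f|$. Since $g\varphi$ is bounded and $v$ vanishes off $I$,
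\begin{equation}\label{small}
\frac1\delta\int|v|g\,d\gamma\le\frac C\delta\|f\|\Big(\int_I\frac{dx}{\varphi(x)}\Big)^{1/2}\le CT^{-7/16}T^{1/8}\le\frac12 .
\end{equation}

As $f$ is centered, $\pm2\ip a{\Pi a'}=\E[\sum_tf(\xi_t)\mid W]$. Let $\mathsf P$ be the transition operator of $(\xi_t)$, so that $\mathsf Ph_j=\psi^jh_j$. Let $\mathsf M=\mathsf P^{1/2}(1+v)\mathsf P^{1/2}$, which is a positive operator. By Jensen's inequality,
\[
\E e^{\pm2\ip a{\Pi a'}}\le\E e^{\sum_tf(\xi_t)}=\ip1{\mathsf M^k1}\le\|\mathsf M\|^k .
\]
This passage to a perturbed transition operator is the usual route to Chernoff bounds for Markov chains; see \citet{Lezaud}.

To bound $\|\mathsf M\|$, take $b\in L^2(\gamma)$ with $\|b\|=1$. Put $\tilde b=\mathsf P^{1/2}(b-b_0)$ and $D=\sum_j(1-\psi^j)b_j^2$. By \eqref{green} and the Cauchy--Schwarz inequality, $\ip v{\tilde b}^2\le|v|_*^2D/\delta$ and $\tilde b(x)^2\le g(x)D/\delta$. With \eqref{small}, this gives
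\begin{align*}
\ip b{\mathsf Mb}&=1-D+b_0^2\int v\,d\gamma+2b_0\ip v{\tilde b}+\int v\tilde b^2\,d\gamma\\
&\le1-D+\|f\|^2+\Big(\frac2\delta|v|_*^2+\frac D2\Big)+\frac D2 .
\end{align*}
Also $|v|_*^2\le2|f|_*^2+2\|f\|_\infty^2\|f\|^2$. Therefore
\[
k\log\|\mathsf M\|\le k\|f\|^2+\frac{4k}\delta|f|_*^2+\frac{4k}\delta\|f\|_\infty^2\|f\|^2 .
\]
By \eqref{fbounds}, the first two terms are bounded and the last is $O(T^{-3/4})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:hermite}]
In finite-dimensional distributions, $(Z_j)$ converges to $\zeta$ under the null. Since $\kappa\to0$, it converges to $\zeta+A$ under the alternative. Total variation is lower semicontinuous, so $\liminf(1-R^*)\ge\TV(\zeta,\zeta+A)$.

For the reverse inequality we may assume that $R^*$ converges, and that $T$ is bounded or tends to infinity. Fix $\eps>0$, take $\cE$ from Lemma~\ref{lem:exp}, and let $\wt L=\E[\I_\cE\wt L_W]$. By Lemmas~\ref{lem:iid}, \ref{lem:moments} and~\ref{lem:norm}, $\E_0|L-\wt L|\le\eps+o(1)$.

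Expand $\wt L=\sum_{\mathbf j}c_{\mathbf j}\prod_ih_{j_i}(x_i)$. For $J\ge0$, let $a_{>J}=\sum_{j>J}a_jh_j$. We project $\wt L$ onto degrees above $J$ in one coordinate, take the squared norm, and sum over the $n$ coordinates. This gives
\[
\sum_{\mathbf j}c_{\mathbf j}^2\,\#\{i:j_i>J\}=\E\Big[\I_\cE\I_{\cE'}\ip{a_{>J}}{a'_{>J}}\Big(1+\frac{\ip a{a'}}n\Big)^{n-1}\Big]\le\frac C{\sqrt{J+1}} .
\]
The last step uses the Cauchy--Schwarz inequality, Lemma~\ref{lem:exp}, and
\[
\E\ip{a_{>J}}{a'_{>J}}^2=\sum_{j>J}(\E a_j^2)^2\le9\tau^2\sum_{j>J}j^{-2}.
\]
Thus the terms with some $j_i>J$ have total squared norm at most $C/\sqrt{J+1}$. The case $J=0$ shows that $\E_0\wt L^2\le C$. It also shows that the terms with more than $J$ nonzero indices have total squared norm at most $C/(J+1)$.

Since $\wt L$ is symmetric, we can therefore fix $J$ so that $\wt L$ is within $\eps$ in $L^2(\P_0)$ of its projection on the span of the finitely many functions
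\[
n^{-m/2}\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{l=1}^mh_{j_l}(X_{i_l}),\qquad0\le m\le J,\quad1\le j_1\le\dots\le j_m\le J .
\]
These are orthogonal, with norms bounded away from zero. So the coefficients of the projection are bounded, and we may assume that they converge.

As in \citet{RV}, each of these functions is a fixed polynomial in $Z=(Z_1,\dots,Z_J)$ up to an error $o_P(1)$ under $\P_0$. Indeed, inclusion--exclusion writes it as a polynomial in the sums $n^{-|H|/2}\sum_i\prod_{l\in H}h_{j_l}(X_i)$, $\emptyset\ne H\subset\{1,\dots,m\}$. Such a sum is a coordinate of $Z$ if $|H|=1$, and tends to a constant otherwise. The errors are bounded in $L^2$, so they tend to zero in $L^1$. We conclude that there is a fixed polynomial $F$ with $\E_0|L-F(Z)|\le3\eps$ for large $n$.

The function $\chi=\min\{1,(F-1)_+/\eps\}$ is continuous, takes values in $[0,1]$, and satisfies $(F-1)_+\le(F-1)\chi+\eps$. By \eqref{risk},
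\[
1-R^*\le\E_0[(F(Z)-1)\chi(Z)]+4\eps\le\E_0[(L-1)\chi(Z)]+7\eps .
\]
The last expectation converges to $\E\chi(\zeta+A)-\E\chi(\zeta)\le\TV(\zeta,\zeta+A)$. Let $\eps\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose first that $\delta$ is bounded away from zero. Then $\tau\to0$, and Lemma~\ref{lem:moments} shows that $\tr\bG$ and $\|a\|$ are $o_P(1)$. Since $\E_0\wt L_W^2\le e^{\|a\|^2}$, Lemma~\ref{lem:iid} gives $\E_0|L-1|\to0$, that is, $R^*\to1$.

Now let $\delta\to0$. If $\tau\to0$, then $\E(A_j^{(n)})^2\le\kappa+2\tau\to0$, and Proposition~\ref{prp:hermite} applies with $A=0$. This covers the case $k\ge c\sqrt n$, in which $\delta^*\asymp k/n$. It also covers the case $k=o(\sqrt n)$ and $T\ge c$, because $\tau=k^2/(nT)$. We are left with
\[
k=o(\sqrt n),\qquad w\to0,\qquad\nu:=w/w^*\to\infty .
\]

\medskip\noindent{\em Two latent trajectories.}
Place the two paths independently and uniformly among the $n$ nodes. Their common nodes define a matching between the time indices of $W$ and those of $W'$, and
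\begin{equation}\label{matching}
\E_0[L_WL_{W'}]=\text{the average of }\prod_{(s,t)\text{ matched}}K_r(W_s,W_t')\text{ over placements}.
\end{equation}
A given matching with $m$ pairs has probability at most $(n-k)^{-m}$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{cross}
\E_0[L_WL_{W'}]\le\prod_{s\le k}\Big(1+\frac1{n-k}\sum_{t\le k}K_r(W_s,W_t')\Big)\le\Big(1+\frac{2Q(W,W')}k\Big)^k .
\end{equation}
For $M\ge1$, let
\begin{equation}\label{eventA}
\cA=\Big\{\max_t|W_t|\le M,\quad\max_t|W_t-W_1|\le Mw,\quad Q(W,W)\le\frac{Mk^2}{nw}\Big\}.
\end{equation}
By Lemma~\ref{lem:bounded}, $\liminf_n\P(\cA)\to1$ as $M\to\infty$. Let $\Delta=|W_1-W_1'|/w$. On $\cA\cap\cA'\cap\{\Delta\ge4M\}$ we have $|W_s-W_t'|\ge\Delta w/2$ for all $s,t$, so \eqref{kernel} gives
\begin{equation}\label{far}
K_r(W_s,W_t')\le C\delta^{-1/2}e^{-k\Delta^2/16}\le Cw^{-1}e^{-\Delta^2/32}.
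\end{equation}
For $\Delta<4M$ we use $Q(W,W')^2\le Q(W,W)Q(W',W')$ instead. In both cases,
\[
Q(W,W')\le\frac{Ck^2}{nw}\,e^{-\Delta^2/32}\qquad\text{on }\cA\cap\cA' .
\]
By convexity, $(1+bx)^k\le1+x(1+b)^k$ for $b\ge0$ and $x\in[0,1]$. Also $\E e^{-\Delta^2/32}\le Cw$. So \eqref{cross} shows that $\widehat L=\E[\I_\cA L_W]$ satisfies
\[
\E_0\widehat L=\P(\cA),\qquad\Var_0\widehat L\le Cw\Big(1+\frac{Ck}{nw}\Big)^k .
\]

\medskip\noindent{\em The variance tends to zero.}
If $w\ge k^2/n$, the bound is $O(w)$. Suppose that $w<k^2/n=e^{1-\Lambda}$. If $k>\log n$, then $k^2/(nw)=\Lambda/\nu$, and the bound is at most $Ce^{-\Lambda+C\Lambda/\nu}\to0$. If $k\le\log n$, put $y=n^{1/(k-1)}$. Then $w=\nu ky^{-k}$ and $k/(nw)=y/\nu$, so
\[
w\Big(1+\frac{Cy}\nu\Big)^k\le2^kw+\nu k\Big(\frac{2C}\nu\Big)^k\le k^2n^{\log2-1}+2C\Big(\frac{4C}\nu\Big)^{k-1}\to0 .
\]
By \eqref{trunc}, $\liminf R^*\ge\liminf\P(\cA)$. Letting $M\to\infty$ completes the proof.

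\subsection{Proof of Proposition~\ref{prp:upper}}

Here $\delta\to0$, and the constants do not depend on $\eps$. In case (iii), $Z_1$ is standard normal under the null. Under the alternative it is centered normal with variance at least
\[
n^{-1}\sum_{s,t\le k}\psi^{|s-t|}\ge c\min(k^2/n,\tau)\to\infty .
\]
This proves the claim in that case.

In cases (i) and (ii), $w=o(\omega)$ and $w\to0$. By Lemma~\ref{lem:bounded}, with probability tending to one all values along the path lie in a single $I_i$. Note also that $\gamma(I_i)\le\omega$ and $\sum_i\gamma(I_i)=2$.

\medskip\noindent{\em Case (i).}
The type II error tends to zero. For $\eps<1/e$, the type I error is at most
\[
\sum_i\frac{(n\gamma(I_i))^k}{k!}\le\frac{2n(n\omega)^{k-1}}{k!}=\frac{2(\eps k)^{k-1}}{k!}\le2(e\eps)^{k-1}\le2e\eps .
\]

\medskip\noindent{\em Case (ii), under the null.}
The test examines at most $C\eps^{-2}e^{2\Lambda}$ intervals, and each count has variance at most $n\omega=\eps k^2/\Lambda$. By Bennett's inequality, each interval causes rejection with probability at most $e^{-b/4}$, where $b=k\log(1+\Lambda/(2\eps k))$. Since $\Lambda\le k$, concavity gives $b\ge\Lambda\log(1+1/(2\eps))$. Since $\Lambda\ge1$ and $k\to\infty$, we also have $b\ge1/(2\eps)-o(1)$. Averaging the two bounds shows that, for small $\eps$, the upper limit of the type I error is at most $C\eps^{-2}e^{-1/(16\eps)}$.

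\medskip\noindent{\em Case (ii), under the alternative.}
Condition on the values along the path. Except with probability $\P\{|Y_0|>1/\eps\}+o(1)$, they all lie in one of the examined intervals $I_i$. The number of other observations in $I_i$ has mean at least $n\gamma(I_i)-k\omega$, where $\omega\le C\eps$, and has variance at most $\eps k^2$. By Chebyshev's inequality, the test then fails to reject with probability $O(\eps)$.

Every subsequence has a further subsequence that falls under one of the three cases, so $R^*\to0$.

\subsection{Proof of Theorem~\ref{thm:long}}

We have $\delta\to0$, $\tau\to1/\theta$ and $T\to\theta\alpha^2$. By Proposition~\ref{prp:hermite}, it suffices to identify the limit of $A^{(n)}$. If $\alpha<\infty$, then $k\eta\to\theta\alpha^2$, and $A_j^{(n)}$ is a Riemann sum that converges to $A_j$ by continuity of $Y$.

Let $\alpha=\infty$. Then $\E(A_j^{(n)})^2=n^{-1}\sum_{s,t}\psi^{j|s-t|}\to2/(\theta j)$. The variable $A_j^{(n)}$ is a multiple Wiener integral of order $j$, with kernel $(nj!)^{-1/2}\sum_t\xi_t^{\otimes j}$. We use the following result of \citet{NP} and \citet{PT}. Suppose that finitely many multiple integrals of distinct fixed orders have converging variances, and that for each kernel of order $j$ the contractions with itself of orders $1,\dots,j-1$ tend to zero in norm. Then the integrals converge jointly to independent centered normal variables.

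Here the contraction of order $l$ has squared norm at most
\[
\frac1{n^2}\sum_{s,t,s',t'}\psi^{l|s-t|+l|s'-t'|+(j-l)|s-s'|+(j-l)|t-t'|}\le\frac k{n^2}\Big(\frac2\delta\Big)^3=\frac{8\tau^2}T\to0 .
\]
This completes the proof.

\subsection{Proof of Theorem~\ref{thm:short}}

We have $\Lambda\to\infty$ and $w\sim\sqrt{2\theta}\,k^2/(n\Lambda)=e^{-(1+o(1))\Lambda}$. Lemma~\ref{lem:bounded} gives $\tr\bG=O_P(\Lambda/\sqrt k)=o_P(1)$, so Lemma~\ref{lem:iid} applies. It also gives
\[
\frac{\|a\|^2}\Lambda\to V:=\frac{\int\ell^2}{\sqrt{2\theta}\,\varphi(Y_0)}\qquad\text{in probability.}
\]
Since $Y_0$ is independent of $\ell$, the law of $V$ has no atoms. We must show that $R^*\to\P\{V<2\}$.

\medskip\noindent{\em Lower bound.}
We truncate the likelihood ratio, in the manner introduced by Ingster for the detection of means. Fix $\eps\in(0,1/2)$ and $M\ge1$. With $\cA$ as in \eqref{eventA}, let
\[
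\cE=\cA\cap\{\|a\|^2\le(2-4\eps)\Lambda\},\qquad b=e^{(1-\eps)\Lambda},\qquad\widehat L=\E\big[\I_\cE L_W\I\{L_W\le b\}\big].
\]

We begin with the first moment. Separating the cases $L_W>2\wt L_W$ and $L_W\le2\wt L_W$ gives
\[
\E_0[L_W\I\{L_W>b\}]\le3\,\E_0|L_W-\wt L_W|+\E_0[\wt L_W\I\{\wt L_W>b/2\}].
\]
The first term tends to zero on average, by Lemma~\ref{lem:iid}. For the second, $q\ge1-\kappa$ implies
\[
q\log q\le q-1+\frac{(q-1)^2}{2(1-\kappa)},\qquad q(\log q)^2\le(q-1)^2 .
\]
So under the law with density $\wt L_W$, the sum $\log\wt L_W=\sum_i\log q(X_i)$ has mean at most $\|a\|^2/(2-2\kappa)$ and variance at most $\|a\|^2$. By Chebyshev's inequality, the second term is $O(1/\Lambda)$ uniformly on $\cE$. Hence $\E_0\widehat L=\P(\cE)-o(1)$.

For the second moment, recall that $\Delta=|W_1-W_1'|/w$. The pairs with $\Delta<4M$ have probability $O(w)$. Because of the truncation, they contribute $O(bw)=o(1)$ to $\E_0\widehat L^2$. For the other pairs in $\cE\cap\cE'$, the first inequality of \eqref{far} gives $K_r(W_s,W_t')\le C\delta^{-1/2}e^{-k}\le1$, since $\delta\ge n^{-2}$ and $k\gg\log n$. For these pairs, $\E_0[L_WL_{W'}]\le1$ by \eqref{matching}. Thus $\E_0\widehat L^2\le\P(\cE)^2+o(1)$.

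By \eqref{trunc}, $R^*\ge\P(\cE)-o(1)$. Letting $n\to\infty$, then $M\to\infty$ and $\eps\to0$, we get $\liminf R^*\ge\P\{V<2\}$.

\medskip\noindent{\em Upper bound.}
Let $f_1,f_2,\dots$ be compactly supported Lipschitz functions that form a dense subset of the unit sphere of $L^2(\mathbb R,dx)$. Fix $\eps>0$ and an integer $M$. For $l\le M$ and $x\in(w/\Lambda)\mathbb Z\cap[-M,M]$, let
\[
\Psi_{l,x}=\frac1{\sqrt{nw\varphi(x)}}\sum_{i=1}^n\Big[f_l\Big(\frac{X_i-x}w\Big)-\E_0f_l\Big(\frac{X_1-x}w\Big)\Big].
\]
The test rejects when some $\Psi_{l,x}$ exceeds $\sqrt{(2+\eps)\Lambda}$.

Under the null, $\Var_0\Psi_{l,x}\le1+o(1)$ uniformly in $l$ and $x$. The normalized summands are bounded by $C(nw)^{-1/2}=o(\Lambda^{-1/2})$, since $nw\asymp k^2/\Lambda$. By Bernstein's inequality, each statistic exceeds the threshold with probability at most $e^{-(1+\eps/2-o(1))\Lambda}$. There are $e^{(1+o(1))\Lambda}$ statistics, so the type I error tends to zero.

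Under the alternative, suppose that $|Y_0|<M$ and let $x$ be the grid point nearest to $Y_0$. The observations off the path are independent of $x$ and contribute $O_P(1)$ to $\Psi_{l,x}$. For the $k$ observations on the path, the centering term is $O(w)$, and Lemma~\ref{lem:bounded} gives $k^{-1}\sum_tf_l((\xi_t-x)/w)\to\int f_l\ell$. Hence, in probability on this event,
\[
\frac{\Psi_{l,x}}{\sqrt\Lambda}\to\frac{\int f_l\ell}{\big(\sqrt{2\theta}\,\varphi(Y_0)\big)^{1/2}} .
\]
As $M\to\infty$, the maximum of the right-hand side over $l\le M$ increases to $\sqrt V$. Therefore $\limsup R^*\le\P\{V\le2+\eps\}$. Letting $\eps\to0$ completes the proof.

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2012)]{ABL}
Arias-Castro, E., S.~Bubeck, and G.~Lugosi (2012). Detection of correlations. {\em Ann. Statist.}~40, 412--435.

\bibitem[Arias-Castro et~al.(2008)]{maze}
Arias-Castro, E., E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni (2008). Searching for a trail of evidence in a maze. {\em Ann. Statist.}~36, 1726--1757.

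\bibitem[Arias-Castro et~al.(2017)]{ALV}
Arias-Castro, E., G.~Lugosi, and N.~Verzelen (2017). Detecting a path of correlations in a network. {\em ALEA Lat. Am. J. Probab. Math. Stat.}~14, 33--44. arXiv:1511.01009.

\bibitem[Bagaria et~al.(2018)]{BDTWX}
Bagaria, V., J.~Ding, D.~Tse, Y.~Wu, and J.~Xu (2018). Hidden Hamiltonian cycle recovery via linear programming. arXiv:1804.05436.

\bibitem[Bai and Hsing(2005)]{BH}
Bai, Z. and T.~Hsing (2005). The broken sample problem. {\em Probab. Theory Related Fields}~131, 528--552.

\bibitem[Chatterjee and Zeitouni(2018)]{CZ}
Chatterjee, S. and O.~Zeitouni (2018). Thresholds for detecting an anomalous path from noisy environments. {\em Ann. Appl. Probab.}~28, 2635--2663.

\bibitem[Han and Niles-Weed(2024)]{HNW}
Han, Y. and J.~Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

\bibitem[Janson(1997)]{Janson}
Janson, S. (1997). {\em Gaussian Hilbert Spaces}. Cambridge University Press.

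\bibitem[Jiao et~al.(2025)]{JWX}
Jiao, S., Y.~Wu, and J.~Xu (2025). The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

\bibitem[Lezaud(1998)]{Lezaud}
Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. {\em Ann. Appl. Probab.}~8, 849--867.

\bibitem[Nualart and Peccati(2005)]{NP}
Nualart, D. and G.~Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. {\em Ann. Probab.}~33, 177--193.

\bibitem[Peccati and Tudor(2005)]{PT}
Peccati, G. and C.~A. Tudor (2005). Gaussian limits for vector-valued multiple stochastic integrals. In {\em S\'eminaire de Probabilit\'es XXXVIII}, 247--262. Springer.

\bibitem[Rubin and Vitale(1980)]{RV}
Rubin, H. and R.~A. Vitale (1980). Asymptotic distribution of symmetric statistics. {\em Ann. Statist.}~8, 165--170.

\end{thebibliography}

\end{document}
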